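\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restatedmain}{Theorem \ref{thm:main}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\test}{\mathrm{test}}

\title{A Note on Soft-label KNN-Shapley:\\ The Recursion Follows from Its Base Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data valuation asks how the credit for a trained model should be divided among its training points. The Shapley value (SV) is a standard answer, and for $K$-nearest neighbor (KNN) classifiers it can be computed exactly. \citet{wang2023note} showed that, under the soft-label utility, all the values follow from one recursion that starts at the point farthest from the query. Their proof counts subsets and evaluates a double sum of binomial coefficients.

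This note gives a proof without that count. We compute the value of the farthest point only, which amounts to updating an average. Linearity and symmetry then fix each step of the recursion up to a constant, and efficiency gives a linear equation for the constant. The argument covers every $K$ and every training set size at once. It also corrects a summation limit in the published statement for training sets with fewer than $K$ points.
\end{abstract}

\section{Introduction}

A data valuation method scores each training point by its contribution to a machine learning model. Such scores are used to pay data owners and to find harmful examples. Data Shapley \citep{ghorbani2019data,jia2019towards} takes the score to be the value of \citet{shapley1953value} in a game whose players are the training points.

The definition of the SV involves exponentially many subsets, so exact formulas are of practical importance. \citet{jia2019efficient} found one for unweighted KNN: once the points are sorted by distance to the query, the values of consecutive points differ by an explicit amount. \citet{wang2023note} renormalized the utility so that it remains a prediction probability on subsets with fewer than $K$ points. Their main theorem is the corresponding recursion, known as \emph{soft-label KNN-SV}.

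We know of two earlier routes to formulas of this kind. The two papers just mentioned count the subsets on which consecutive points contribute differently, and simplify the count with a binomial identity. The second route asks which neighbor a new point displaces, and computes the probability of each displacement. \citet{bax2019computing} does this for majority voting, and \citet[Proposition~1]{lyu2026exact} do it for every utility that depends only on the $K$ nearest neighbors. Both routes have to work out how often a point of given rank enters the set of nearest neighbors.

In this note, we show that the question needs an answer only for the farthest point, where it is trivial. The Shapley axioms supply the rest. It is enough to consider datasets in which the $i$ nearest points have the correct label and all others a wrong one. In such a dataset the first group shares one value and the second group shares another. The second value is that of the farthest point, and the total is known, so the first value is determined.

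Reducing to games with two classes of interchangeable players is a classical idea. It is the usual way to derive the airport formula of \citet{littlechild1973simple}, where a coalition costs as much as its largest member, and \citet{milicevic2026landscape} uses such threshold games to treat the $k$th largest member. In those games one class has value zero. Here neither class need have value zero, and the farthest point provides the missing number. We are not aware of an earlier proof of the KNN recursion along these lines. The formula itself is due to \citet{wang2023note}.

\section{Background of Data Shapley}
\label{sec:background}

This section collects everything about the SV that the proof uses.

\paragraph{Utility Functions.}
The training points are indexed by $\I=\{1,\dots,N\}$. A utility function $v:2^{\I}\to\R$ records the quality of the model trained on each subset. We allow $v(\emptyset)\neq0$.

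\paragraph{The Shapley Value.}
The SV of point $i$ is
\[
\phi_i=\phi_i(v):=\sum_{S\subseteq\I\setminus\{i\}}\frac{|S|!\,(N-1-|S|)!}{N!}\,\bigl[v(S\cup\{i\})-v(S)\bigr].
\]
Let the points arrive in a uniformly random order. The weight of $S$ is the probability that $S$ is exactly the set arriving before $i$. Thus $\phi_i$ is the expected \emph{gain} in utility when $i$ arrives. Three of the Shapley axioms can be read off from this description.
\begin{itemize}
\item \emph{Linearity:} $\phi_i(v)$ is linear in $v$, since every gain is.
\item \emph{Symmetry:} $\phi_i=\phi_j$ whenever $v(S\cup\{i\})=v(S\cup\{j\})$ for every $S$ containing neither point. Indeed, swapping $i$ and $j$ in the arrival order then swaps their gains.
\item \emph{Efficiency:} $\sum_{i}\phi_i=v(\I)-v(\emptyset)$, since the gains telescope in every order.
\end{itemize}

\section{Valuing Data for Soft-label KNN from the Axioms}
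\label{sec:main}

Fix an integer $K\ge1$ and a validation point $(x_\test,y_\test)$ in a task with $C$ classes. Number the training points $(x_1,y_1),\dots,(x_N,y_N)$ from nearest to farthest from $x_\test$, with ties broken once and for all. Write $\pi^{(S)}(j)$ for the $j$th smallest index in $S$, and call
\[
a_j:=\mathbf{1}[y_j=y_\test]
\]
the \emph{score} of point $j$. The first result in this setting is the following, which we give in the form stated by \citet{wang2023note} for arbitrary $N$.

\begin{theorem}[\citealp{jia2019efficient}]
\label{thm:original}
For the utility $v(S)=\frac1K\sum_{j=1}^{\min(K,|S|)}a_{\pi^{(S)}(j)}$,
\[
\phi_N=\frac{a_N}{\max(K,N)},\qquad
\phi_i=\phi_{i+1}+(a_i-a_{i+1})\,\frac{\min(i,K)}{iK}\quad(1\le i<N).
\]
\end{theorem}

The soft-label utility divides by the number of neighbors actually present, and gives the empty set the accuracy of a uniform guess:
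\begin{equation}
\label{eq:utility}
v(\emptyset):=\frac1C,\qquad
v(S):=\frac{1}{\min(K,|S|)}\sum_{j=1}^{\min(K,|S|)}a_{\pi^{(S)}(j)}\quad(S\ne\emptyset).
\end{equation}

\begin{theorem}[\citealp{wang2023note}, Theorem 2]
\label{thm:main}
Let $v$ be the utility \eqref{eq:utility}, and put $k:=\min(K,N)$ and $h:=\sum_{t=2}^{k}1/t$. If $N=1$, then $\phi_1=a_1-1/C$. If $N\ge2$, then
\begin{align}
\phi_N&=\frac hN\Biggl(a_N-\frac{1}{N-1}\sum_{j=1}^{N-1}a_j\Biggr)+\frac1N\Bigl(a_N-\frac1C\Bigr),\label{eq:base}\\
\phi_i&=\phi_{i+1}+(a_i-a_{i+1})\left(\frac{\min(i,k)}{ik}+\frac{h}{N-1}\right)\qquad(1\le i<N).\label{eq:step}
\end{align}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. The recursion yields all $N$ values in $O(N)$ operations after sorting. For a utility summed over several validation points, the values add by linearity.

\paragraph{Agreement with the Published Statement.}
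Equation \eqref{eq:base} and the case $N=1$ are the base case of \citet{wang2023note}. They write the increment in \eqref{eq:step} as $(a_i-a_{i+1})/(N-1)$ times a bracket. By \eqref{eq:step}, this bracket is
\[
h+\frac{\min(i,k)(N-1)}{ik}=
\begin{cases}
\displaystyle\sum_{j=1}^{K}\frac1j+\frac1K\left(\frac{\min(i,K)(N-1)}{i}-K\right)&\text{if }N\ge K,\\[3ex]
\displaystyle\sum_{j=1}^{N-1}\frac1j&\text{if }N<K.
\end{cases}
\]
The first line is exactly their expression. The second is what their proof obtains (Case 2 of their Appendix A.1), although their theorem prints the upper limit as $N$.\footnote{The limit must be $N-1$. For $N=2$, $K=3$ and $(a_1,a_2)=(1,0)$, the definition gives $\phi_1-\phi_2=v(\{1\})-v(\{2\})=1$, whereas the printed formula gives $3/2$.}

\paragraph{Comparison with Earlier Proofs.}
The proof of \citet{wang2023note} has four ingredients: a formula for the difference of two Shapley values \citep[Lemma~1]{jia2019efficient}; a classification of subsets by their size and by their number of points nearer than $i$; the identity
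\[
\sum_{j=0}^{N-i-1}\binom{i-1}{m}\binom{N-i-1}{j}\Big/\binom{N-2}{m+j}=\frac{N-1}{i}\qquad(0\le m<i);
\]
and Vandermonde's convolution, for $\phi_N$. It treats $N>K$ and $N\le K$ separately. Our proof uses none of the four and makes no such split. A proof through the decomposition of \citet{lyu2026exact} would have to establish the displacement weights, sum over the displaced point, and subtract the results for $i$ and $i+1$. We never evaluate a displacement, because the farthest point cannot displace anyone.

Two facts are shared with \citet{jia2019efficient} and \citet{wang2023note}: the farthest point matters only to small subsets, and $\phi_i-\phi_{i+1}$ is a multiple of $a_i-a_{i+1}$. Our calculation of $\phi_N$ is theirs, shortened by linearity of expectation. The main saving comes from letting efficiency determine the multiple.

\section{Extension: The Original KNN-SV}
\label{sec:extension}

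The passage from the base case to the recursion uses only two features of \eqref{eq:utility}. Each $v(S)$ is an affine function of the scores, and $v(S)$ depends on $S$ only through the list of its scores in order of distance. The utility of Theorem~\ref{thm:original} has both features, so the same argument proves that theorem as well. The details are in Appendix~\ref{app:original}.

\section{Conclusion}

The soft-label KNN-SV recursion is a consequence of its base case together with linearity, symmetry and efficiency. The proof also explains the two terms of the coefficient in \eqref{eq:step}. When exactly the $i$ nearest points are correctly labeled, $\min(i,k)/k$ is the accuracy of the full model. The quantity $ih/(N-1)$ is $N$ times the expected loss that the farthest point causes by diluting a small neighborhood. The coefficient is their sum, divided equally among the $i$ correct points.

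\newpage
\appendix

\section{Proofs}

\subsection{Proof for Theorem \ref{thm:main}}
\label{app:main}

\begin{restatedmain}
Let $v$ be the utility \eqref{eq:utility}, and put $k:=\min(K,N)$ and $h:=\sum_{t=2}^{k}1/t$. If $N=1$, then $\phi_1=a_1-1/C$. If $N\ge2$, then
\begin{align*}
\phi_N&=\frac hN\Biggl(a_N-\frac{1}{N-1}\sum_{j=1}^{N-1}a_j\Biggr)+\frac1N\Bigl(a_N-\frac1C\Bigr),\tag{\ref{eq:base}}\\
\phi_i&=\phi_{i+1}+(a_i-a_{i+1})\left(\frac{\min(i,k)}{ik}+\frac{h}{N-1}\right)\qquad(1\le i<N).\tag{\ref{eq:step}}
\end{align*}
\end{restatedmain}

\begin{proof}
For $N=1$ the claim is the definition of the SV, so let $N\ge2$. We prove the formulas for every real score vector $a\in\R^N$ in \eqref{eq:utility}.

\textbf{Step 1: the farthest point.}
Point $N$ arrives at a position $t$ that is uniform on $\{1,\dots,N\}$. If $t=1$, its gain is $a_N-1/C$. If $t>k$, then $K$ nearer points are already present and its gain is $0$. If $2\le t\le k$, its score is added to an average $m$ of $t-1$ scores, so its gain is $(a_N-m)/t$. Given $t$, each earlier position holds a uniformly random point of $\{1,\dots,N-1\}$, so $m$ has expectation $\frac1{N-1}\sum_{j<N}a_j$. Averaging over $t$ gives \eqref{eq:base}.

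\textbf{Step 2: linearity and symmetry.}
Let $i<N$. Every $v(S)$ is an affine function of $a$, and by linearity so is $\phi_i-\phi_{i+1}$. Suppose $a_i=a_{i+1}$. No point lies between $i$ and $i+1$, so for any $S$ containing neither, $S\cup\{i\}$ and $S\cup\{i+1\}$ have the same scores in the same order, and hence the same utility. By symmetry, $\phi_i-\phi_{i+1}=0$. An affine function that vanishes on the hyperplane $a_i=a_{i+1}$ is a multiple of $a_i-a_{i+1}$. Thus there is a constant $c_i$, independent of $a$, with
\begin{equation}
\label{eq:shape}
\phi_i-\phi_{i+1}=c_i\,(a_i-a_{i+1}).
\end{equation}

\textbf{Step 3: efficiency.}
To find $c_i$, take $a_1=\dots=a_i=1$ and $a_{i+1}=\dots=a_N=0$. Applying \eqref{eq:shape} to each consecutive pair shows that the last $N-i$ points have value $\phi_N$ and the first $i$ have value $\phi_N+c_i$. Efficiency and \eqref{eq:base} now give
\[
\frac{\min(i,k)}{k}-\frac1C
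\;=\;v(\I)-v(\emptyset)
\;=\;i\,c_i+N\phi_N
\;=\;i\,c_i-\frac{ih}{N-1}-\frac1C .
\]
Hence $c_i=\frac{\min(i,k)}{ik}+\frac{h}{N-1}$, which is \eqref{eq:step}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:original}}
\label{app:original}

\begin{proof}
Under the utility of Theorem~\ref{thm:original}, point $N$ gains $a_N/K$ in each of the first $\min(K,N)$ positions and nothing in the others. So $\phi_N=\frac{\min(K,N)}{N}\cdot\frac{a_N}{K}=a_N/\max(K,N)$. Step~2 applies unchanged. For the scores of Step~3 we now have $\phi_N=0$, so efficiency reads $i\,c_i=\min(i,K)/K$.
\end{proof}

\end{document}
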